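# On the complexity of the Newton proximal extragradient method with residual-based stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton proximal extragradient method solves a monotone equation $F(x)=0$ with $L_1$-Lipschitz Jacobian. Monteiro and Svaiter obtained pointwise and ergodic errors $\mathcal O(N^{-1})$ and $\mathcal O(N^{-3/2})$ after $N$ iterations by finding each stepsize through bisection. The original method of Solodov and Svaiter instead takes a stepsize proportional to $\|F(x)\|^{-1/2}$ at the current iterate $x$. We show that no function of $\|F(x)\|$ reproduces the guarantees of bisection, even in dimension three.

Let $D$ bound the initial distance to a solution, and let $\kappa\ge1$ bound $\|F'(x_0)\|/(L_1D)$. For large $N$ with $\kappa\le N\le\kappa^4$, we find the worst-case errors up to constant factors. In units of $L_1D^2$, they are $\kappa^{1/3}N^{-5/6}$ and $\kappa^{1/3}N^{-4/3}$ for the Solodov–Svaiter stepsize, and no continuous function of the residual does better. The best discontinuous function gives $\kappa^{1/4}N^{-7/8}$ and $\kappa^{1/4}N^{-11/8}$. For fixed $\kappa$ and $N\to\infty$ our bounds do not match: the worst-case pointwise error of the Solodov–Svaiter stepsize lies between the orders $N^{-7/8}$ and $N^{-5/6}$, and that of any function of the residual is $\Omega(N^{-9/10})$.

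**Key words.** extragradient, Newton method, monotone equation, stepsize, complexity, lower bounds

**AMS subject classifications.** 90C60, 47H05, 65H10, 65K05

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone with $L_1$-Lipschitz Jacobian. Given a stepsize $\lambda_k>0$, the Newton proximal extragradient (NPE) method of Solodov and Svaiter [10] applies one Newton step at $x_{k-1}$ to the equation $\lambda_kF(y)+y-x_{k-1}=0$. It calls the result $y_k$ and sets $x_k=x_{k-1}-\lambda_kF(y_k)$. Its original stepsize is of the form
$$\lambda_k=\sqrt{\frac{2\sigma}{L_1\|F(x_{k-1})\|}},\qquad 0<\sigma<1, \tag{1}$$
which we call the *square-root rule*.

Monteiro and Svaiter [9, section 7] analyzed a variant in which (1) only supplies the left end of a bracket. They bisect the bracket until $L_1\lambda_k\|y_k-x_{k-1}\|$ lies between two constants, solving one linear system per trial. If a solution lies within distance $D$ of $x_0$, their variant has pointwise error $\mathcal O(L_1D^2/N)$ and ergodic error $\mathcal O(L_1D^2/N^{3/2})$. The norm of $F'(x_0)$ affects only the number of trials, through a double logarithm. They note in [9, section 8] that the complexity of the original rule was not studied in [10].

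One might expect the bisection to be dispensable. In convex minimization, Newton's method regularized by the square root of the gradient norm, with no extragradient step, has the same $\mathcal O(N^{-2})$ rate as cubic regularization [4, 8]. We prove that the analogous statement for the NPE method is false. It stays false if (1) is replaced by $\lambda_k=\varphi(\|F(x_{k-1})\|)$ for any function $\varphi$, even one tuned to $N$ and to all the problem constants.

More precisely, suppose that $\|F'(x_0)\|\le\kappa L_1D$, where $1\le\kappa\le N$ and $N$ is large. Define
$$\Gamma_{\rm c}:=\min\{\kappa^{1/3}N^{1/6},\ \kappa^{1/2}N^{1/8}\},\qquad \Gamma_{\rm a}:=\min\{\kappa^{1/4}N^{1/8},\ \kappa^{2/5}N^{1/10}\}. \tag{2}$$
In the worst case, both errors exceed the bounds of [9] by a factor $\Omega(\Gamma_{\rm c})$ if $\varphi$ is continuous, and by a factor $\Omega(\Gamma_{\rm a})$ if $\varphi$ is arbitrary. The examples depend on $N$, $\kappa$, and $\varphi$, and have dimension at most three.

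We also prove upper bounds equal to the first entry of each minimum in (2). Thus the square-root rule is optimal among continuous rules when $\kappa\le N\le\kappa^4$, and a rule with one jump is optimal among all rules when $\kappa\le N\le\kappa^6$. In particular, a discontinuity improves the exponent. For larger $N$ a gap remains between our bounds.

The cause of the slowdown is that $y_k-x_k$ equals $\lambda_k$ times a Taylor remainder. This displacement is short, but the Jacobian can amplify it until it dominates $\|F(x_k)\|$. The rule then shortens a step that could safely have been long. Our main construction produces such a remainder at every iteration while keeping $F$ monotone on the whole space.

Related work falls into two groups. The first changes the method. Alves, Pereira, and Svaiter [1] obtain the rates of [9] without a search by a homotopy scheme. Jiang et al. [6] give search-free optimistic methods for minimax problems, and Carmon et al. [2] amortize the search in convex minimization. Jiang and Yoon [7] reach the residual rate $\mathcal O(N^{-5/2})$ with anchoring and a line search. Since faster methods exist, our lower bounds cannot follow from oracle complexity. The second group concerns slow examples for particular methods. From it we borrow the use of slow rotations, as in Golowich et al. [5], and the technique of prescribing the iterates and then interpolating, as in Cartis, Gould, and Toint [3]. We are not aware of earlier worst-case bounds for the NPE method with rule (1).

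Section 2 states the method and the results we need from [9]. Section 3 proves the upper bounds. Section 4 constructs three families of slow instances, and section 5 combines them into lower bounds. Section 6 contains concluding remarks.

**Notation.** Vector norms are Euclidean, and derivatives carry the induced norms. We identify $\mathbb R^2$ with $\mathbb C$, where the norm is written $|\cdot|$ and $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. Constants hidden in $\mathcal O$, $\Omega$, and $\Theta$ depend at most on $\sigma$.

## 2. The NPE iteration and residual rules

This section fixes the problem class and the error measures, and reduces upper bounds to counting long stepsizes.

For $L_1,D>0$ and $\kappa\ge1$, an *instance* is a pair $(F,x_0)$, in any dimension, such that:

- (A.1) $F:\mathbb R^n\to\mathbb R^n$ is monotone;
- (A.2) $F$ is differentiable and $F'$ is $L_1$-Lipschitz;
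- (A.3) $F(x^*)=0$ for some $x^*$ with $\|x_0-x^*\|\le D$;
- (A.4) $\|F'(x_0)\|\le\kappa L_1D$.

**NPE iteration:**

0) Let $x_0$ be given and set $k=1$.

1) Choose $\lambda_k>0$ and solve $(\lambda_kF'(x_{k-1})+I)s_k=-\lambda_kF(x_{k-1})$.

2) Set $y_k=x_{k-1}+s_k$ and $x_k=x_{k-1}-\lambda_kF(y_k)$, increase $k$ by one, and return to step 1.

**end**

The system in step 1 is uniquely solvable because $F'(x_{k-1})$ is positive semidefinite. Following [9], put $\Lambda_k=\sum_{i\le k}\lambda_i$ and
$$\bar y_k=\frac1{\Lambda_k}\sum_{i\le k}\lambda_iy_i,\qquad \bar v_k=\frac1{\Lambda_k}\sum_{i\le k}\lambda_iF(y_i)=\frac{x_0-x_k}{\Lambda_k},$$
$$\bar\varepsilon_k=\frac1{\Lambda_k}\sum_{i\le k}\lambda_i\langle y_i-\bar y_k,F(y_i)-\bar v_k\rangle .$$
Monotonicity gives $\bar\varepsilon_k\ge0$. The *pointwise* and *ergodic errors* after $N$ iterations are
$$P_N:=\min_{1\le k\le N}\min\{\|F(x_k)\|,\|F(y_k)\|\},\qquad E_N:=\min_{1\le k\le N}\Big(\|\bar v_k\|+\frac{\bar\varepsilon_k}{D}\Big).$$
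If the iteration meets a zero of $F$, it stops and both errors are taken to be zero. We may therefore ignore this case in proofs of upper bounds.

**Definition 1.** A *residual rule* is a function $\varphi:(0,\infty)\to(0,\infty)$, used by setting $\lambda_k=\varphi(\|F(x_{k-1})\|)$. It may depend on $L_1,D,\kappa$, and $N$, but not otherwise on the instance.

Replacing $F$ by $F(D\,\cdot)/(L_1D^2)$, $x_0$ by $x_0/D$, and $\lambda_k$ by $L_1D\lambda_k$ rescales the iterates and divides both errors by $L_1D^2$. *We therefore take $L_1=D=1$ until Corollary 5.3.*

**Proposition 2.1** (see [9, Lemma 4.2(c) and Theorems 4.4(b) and 4.7]). *Suppose that $\|y_k-x_k\|\le\sigma\|s_k\|$ for all $k$, where $\sigma<1$. Then $\|x_k-x^*\|\le1$ for all $k$, and*
$$\sum_k\|s_k\|^2\le\frac1{1-\sigma^2},\qquad \min_{k\le N}\|F(y_k)\|^2\le\frac{1+\sigma}{(1-\sigma)\sum_{k\le N}\lambda_k^2},$$
$$\|\bar v_N\|\le\frac2{\Lambda_N},\qquad \bar\varepsilon_N\le\frac2{\Lambda_N}\Big(1+\frac{\sigma}{\sqrt{1-\sigma^2}}\Big).$$

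**Lemma 2.2.** *For every $k$,*
$$\|s_k\|\le\lambda_k\|F(x_{k-1})\|,\qquad \|y_k-x_k\|\le\tfrac12\lambda_k\|s_k\|^2. \tag{3}$$
*If $\lambda_k\|s_k\|\le2\sigma<2$ for all $k$, then Proposition 2.1 applies, and:*

(a) *$\|F'(x_k)\|\le3\kappa$ and $\|F(x_k)\|\le3\kappa$ for all $k\ge0$;*

(b) *if at least $N/16$ of $\lambda_1,\dots,\lambda_N$ are at least $t$, then $P_N=\mathcal O(1/(t\sqrt N))$ and $E_N=\mathcal O(1/(tN))$.*

*Proof.* A positive semidefinite matrix $A$ satisfies $\|(I+\lambda A)u\|^2\ge\|u\|^2+\|\lambda Au\|^2$. Hence
$$\|(I+\lambda A)^{-1}\|\le1,\qquad \|(I+\lambda A)^{-1}\lambda A\|\le1, \tag{4}$$
which gives the first inequality in (3). The second follows from (A.2) and the identity
$$y_k-x_k=\lambda_k\big[F(y_k)-F(x_{k-1})-F'(x_{k-1})s_k\big].$$
Under the additional hypothesis, (3) gives $\|y_k-x_k\|\le\sigma\|s_k\|$. The unit ball about $x^*$ then contains every $x_k$, and on this ball $\|F'\|\le\kappa+2\le3\kappa$. This proves (a). Statement (b) follows from the last three bounds of Proposition 2.1. ∎

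## 3. Upper bounds

We first treat two residual rules. We then show that reading the residual at $y_k$ removes the polynomial loss.

### 3.1. The square-root rule and a rule with one jump

Throughout this subsection, $N\ge4$ and the stepsizes satisfy
$$\lambda_k^2\|F(x_{k-1})\|\le2\sigma\qquad\forall k. \tag{5}$$
By (3), all the conclusions of Lemma 2.2 hold.

**Lemma 3.1.** *There is a constant $B=B(\sigma)$ such that $\{1,\dots,N\}$ contains at least $N/16$ disjoint blocks of four consecutive indices, each of whose members $k$ satisfies*
$$\|F(x_k)\|\le B\Big(\frac1{\lambda_k\sqrt N}+\frac{\kappa\lambda_k}{N}\Big). \tag{6}$$

*Proof.* Put $e_k=y_k-x_k$, so that $\|e_k\|\le\|s_k\|\le(1-\sigma^2)^{-1/2}$. Since $\lambda_kF(y_k)=e_k-s_k$, Lemma 2.2 and (A.2) give
$$\|F(x_k)\|\le\|F(y_k)\|+3\kappa\|e_k\|+\tfrac12\|e_k\|^2\le\frac{2\|s_k\|}{\lambda_k}+\mathcal O(\kappa\lambda_k\|s_k\|^2).$$
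Thus (6) holds whenever $\|s_k\|^2\le16/((1-\sigma^2)N)$. By Proposition 2.1, at most $N/16$ indices violate this condition. There are $\lfloor N/4\rfloor\ge N/8$ disjoint blocks, so at least $N/16$ of them contain no such index. ∎

We call the blocks of Lemma 3.1 *good*.

**Lemma 3.2.** *There is a constant $c_1=c_1(\sigma)>0$ with the following property. If $\{j,\dots,j+3\}$ is good and (5) is an equality for $k=j,j+1,j+2$, then*
$$\max\{\lambda_j,\lambda_{j+1},\lambda_{j+2}\}>c_1(N/\kappa)^{1/3}.$$

*Proof.* Take $c_1$ with $Bc_1^3\le\sigma$, and suppose that all three stepsizes are at most $c_1(N/\kappa)^{1/3}$. For $k=j,j+1$, multiplying (6) by $\lambda_{k+1}^2$ yields
$$2\sigma\le\frac{B\lambda_{k+1}^2}{\lambda_k\sqrt N}+Bc_1^3,\qquad\text{so that}\qquad \lambda_{k+1}^2\ge\frac\sigma B\lambda_k\sqrt N.$$
Lemma 2.2(a) gives $\lambda_j\ge\sqrt{2\sigma/(3\kappa)}$. Applying the last inequality twice, we obtain
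$$\lambda_{j+2}\ge c_2N^{3/8}\kappa^{-1/8}\ge c_2(N/\kappa)^{1/3},$$
where $c_2>0$ depends only on $\sigma$ and $B$. This is a contradiction if we also take $c_1<c_2$. ∎

**Theorem 3.3.** *For $N\ge4$ and $\kappa\ge1$, the square-root rule satisfies*
$$P_N=\mathcal O(\kappa^{1/3}N^{-5/6}),\qquad E_N=\mathcal O(\kappa^{1/3}N^{-4/3}).$$

*Proof.* By Lemma 3.2, every good block contains a stepsize larger than $c_1(N/\kappa)^{1/3}$. Apply Lemma 2.2(b). ∎

The right-hand side of (6) is smallest when $\lambda_k$ is of order $N^{1/4}\kappa^{-1/2}$. A deliberately short step of this size can therefore prepare a long one. Define
$$\hat\lambda:=c_1N^{1/4}\kappa^{-1/2},\qquad \hat r:=B(c_1^{-1}+c_1)\kappa^{1/2}N^{-3/4},$$
$$\hat\varphi(r):=\begin{cases}\sqrt{2\sigma/r},& r\le\hat r,\\ \min\{\hat\lambda,\sqrt{2\sigma/r}\},& r>\hat r.\end{cases} \tag{7}$$
This rule is nonincreasing, has at most one jump, and satisfies (5).

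**Theorem 3.4.** *For $N\ge4$ and $\kappa\ge1$, the rule $\hat\varphi$ satisfies*
$$P_N=\mathcal O(\kappa^{1/4}N^{-7/8}),\qquad E_N=\mathcal O(\kappa^{1/4}N^{-11/8}).$$

*Proof.* We claim that every good block $\{j,\dots,j+3\}$ contains an index $k$ with $\|F(x_{k-1})\|\le\hat r$. Suppose not. Then its four stepsizes are at most $\hat\lambda$. None of the first three equals $\hat\lambda$, because $\lambda_k=\hat\lambda$ and (6) would give $\|F(x_k)\|\le\hat r$. Hence (5) is an equality for these three indices. This contradicts Lemma 3.2, since $\hat\lambda\le c_1(N/\kappa)^{1/3}$.

Every good block thus contains a stepsize of at least $\sqrt{2\sigma/\hat r}=\Omega(N^{3/8}\kappa^{-1/4})$. Apply Lemma 2.2(b). ∎

### 3.2. Reading the residual at the Newton point

Search-free methods with the rates below are already known [1]. We include the next result because it locates the obstruction: it is enough to move the point at which (1) reads the residual.

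**Proposition 3.5.** *Put $y_0=x_0$ and $\lambda_k=1/(2\sqrt{\|F(y_{k-1})\|})$. Then $P_N=\mathcal O(N^{-1})$ and $E_N=\mathcal O(N^{-3/2})$ for all $N\ge2k_0$, where $k_0=\lceil\log_2\log_2(4\kappa)\rceil$.*

*Proof.* We first show by induction that $\lambda_k\|s_k\|\le1$. For $k=1$, use (3). Assume the inequality for $k$, and put $e_k=y_k-x_k$. Then $\|e_k\|\le\|s_k\|/2$, so
$$\tfrac12\|s_k\|\le\lambda_k\|F(y_k)\|\le\tfrac32\|s_k\|. \tag{8}$$
Consequently $\|s_k\|^2\le2\|F(y_k)\|$, and $\lambda_{k+1}^2\|e_k\|^2\le1/8$. The vector $F(x_k)$ differs from $F(y_k)-F'(x_k)e_k$ by at most $\|e_k\|^2/2$. Hence (4) gives
$$\lambda_{k+1}\|s_{k+1}\|\le\lambda_{k+1}^2\|F(y_k)\|+\lambda_{k+1}\|e_k\|+\tfrac12\lambda_{k+1}^2\|e_k\|^2\le\tfrac14+\tfrac1{\sqrt8}+\tfrac1{16}<1.$$

Thus Lemma 2.2 applies with $\sigma=1/2$, and $\sum\|s_k\|^2\le4/3$. With $\mu_k=1/\lambda_k$, relation (8) gives
$$\mu_{k+1}^2\le6\mu_k\|s_k\|\le\min\{7\mu_k,\ \tfrac12\mu_k^2+18\|s_k\|^2\}.$$
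Since $\mu_1\le7\sqrt\kappa$, the first bound yields $\mu_k\le7\kappa^{2^{-k}}$, so $\mu_{k_0}\le14$. Summing the second yields $\sum_{k=k_0}^N\mu_k^2\le440$. At least $N/4$ indices in this sum therefore have $\lambda_k\ge\sqrt{N/1760}$, and Lemma 2.2(b) completes the proof. ∎

## 4. Three families of slow instances

In this section we fix $N\ge1$, $\kappa\ge1$, and an arbitrary residual rule $\varphi$. We do not assume (5). The first family handles rules whose stepsizes are short, the second handles rules whose stepsizes are long, and the third covers the range in between.

**Definition 2.** The rule $\varphi$ is *$t$-slow* if, on some instance of dimension at most three with $\sup_x\|F'(x)\|\le\kappa$, it has
$$P_N\ge\frac1{1280\,t\sqrt N},\qquad E_N\ge\frac1{1280\,tN}.$$

A $t$-slow rule is also $t'$-slow for every $t'\ge t$. We put
$$r_-(\lambda):=\frac1{8\lambda\sqrt N}.$$
We will use twice that, if $0<\theta\le1/(2\sqrt N)$ and $\xi=\theta^2+\mathrm i\theta$, then
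$$\theta\le|\xi|\le2\theta,\qquad |1+\xi|\ge1+\theta^2,\qquad |1+\xi|^N\le(1+4\theta^2)^{N/2}<2. \tag{9}$$

### 4.1. A rotation and a cycle

**Lemma 4.1.** *If $\lambda\kappa\ge1$ and $\varphi\le\lambda$ on $[r_-(\lambda),4r_-(\lambda)]$, then $\varphi$ is $\lambda$-slow.*

*Proof.* Take $\theta=1/(2\sqrt N)$, $F(x)=\xi x/\lambda$ on $\mathbb C$, and $x_0=1/2$. This is an instance with $\|F'\|\le1/\lambda\le\kappa$, and $x_k=y_k=x_{k-1}/(1+\lambda_k\xi/\lambda)$. If $\lambda_k\le\lambda$, then
$$1+\lambda_k\theta^2/\lambda\le|1+\lambda_k\xi/\lambda|\le|1+\xi|.$$
By (9) and induction, every $k\le N$ has $|x_k|\in[1/4,1/2]$, hence $|F(x_k)|\in[r_-(\lambda),4r_-(\lambda)]$, hence $\lambda_{k+1}\le\lambda$. Moreover, $|x_0|-|x_k|\ge|x_k|\Lambda_k\theta^2/\lambda$, which gives $|\bar v_k|\ge1/(16\lambda N)$. ∎

**Lemma 4.2.** *If $0<t\le\sqrt N$ and $\varphi(r)\ge\sqrt{8/r}$ for some $r\in[8/t^2,1/2]$, then $\varphi$ is $t$-slow.*

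*Proof.* Put $h=\sqrt{2r}\le1$ and $\lambda=\varphi(r)$, so that $\lambda r\ge2h$. Let $F:\mathbb R\to\mathbb R$ be the odd function with $F'(x)=\max\{0,h-|x|\}$, and let $x_0=h$. For $|x|\ge h$ we have $F(x)=r\operatorname{sign}x$ and $F'(x)=0$. The iteration is therefore periodic:
$$y_1=h-\lambda r,\qquad x_1=h+\lambda r,\qquad y_2=x_2=h.$$
Thus $P_N=r\ge1/(t\sqrt N)$ and $|\bar v_1|=r$. For $k\ge2$, the proportion $p$ of odd indices in $\{1,\dots,k\}$ lies in $[1/2,2/3]$, so
$$\bar\varepsilon_k=2p(1-p)\lambda r^2\ge\tfrac49\sqrt8\,r^{3/2}\ge r^{3/2}.$$
It follows that $E_N\ge r^{3/2}\ge t^{-3}\ge1/(tN)$. ∎

### 4.2. A spiral with constant residual

The third family couples a slow rotation in the plane to one stiff coordinate. Near each Newton point we tilt the Jacobian inside a small disk, without changing the value of $F$ at that point. A radial expansion of the disk restores monotonicity there. The expansion is then removed gradually over a larger disk, at a cost that the weak contraction of the spiral can absorb.

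Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix also a smooth nondecreasing $q:[0,\infty)\to[0,3]$ that satisfies $q(t)=t$ on $[0,2]$ and is constant on $[4,\infty)$. For $a>0$, $0<2b\le R$, and $g\in\mathbb R^2$, define on $\mathbb R^2$
$$U(u):=ab\,q(|u|/b)\,\chi(|u|/R)\frac u{|u|},\qquad V_g(u):=\chi(|u|/b)\langle g,u\rangle,$$
with $U(0)=0$.

**Lemma 4.3.** *The maps $U$ and $V_g$ are smooth, and there is an absolute constant $C\ge1$ such that:*

(a) *$U(u)=au$ for $|u|\le2b$, and $U(u)=0$ for $|u|\ge2R$;*

(b) *$V_g(u)=\langle g,u\rangle$ for $|u|\le b$, and $V_g(u)=0$ for $|u|\ge2b$;*

(c) *$\|U'\|\le Ca$, $\|U''\|\le Ca/b$, $\|V_g'\|\le C|g|$, and $\|V_g''\|\le C|g|/b$;*

(d) *$U'(u)$ is symmetric, with eigenvalues at least $-Cab/R$.*

*Proof.* Statements (a) and (b), and hence smoothness at the origin, follow from the definitions. The fixed maps $q(|u|)u/|u|$, $\chi(|u|)$, and $\chi(|u|)u$ are bounded together with their first two derivatives. Scaling, the product rule, and $b\le R$ give (c).

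For (d), write $U(u)=h(|u|)u/|u|$. Its Jacobian is symmetric, with eigenvalues $h(|u|)/|u|\ge0$ and $h'(|u|)\ge-3ab\sup|\chi'|/R$. ∎

With this $C$, set $\beta:=1/(80C)$ and $c_0:=\beta/(10^5C)$, and define the increasing function
$$r_+(\lambda):=c_0\frac{\lambda\kappa}N\min\{1,(\kappa/\lambda)^{1/3}\}.$$

**Proposition 4.4.** *Suppose that $0<\lambda\le\sqrt N$ and that $\varphi(r)=\lambda$ for some $r$ with $r_-(\lambda)\le r\le r_+(\lambda)$. Then $\varphi$ is $\lambda$-slow. The instance can be taken to be a $C^\infty$ map on $\mathbb R^3$ with $\|F(x_k)\|=r$ for $0\le k\le N$.*

*Proof.* We prescribe the iterates, build a map through them, and check that the method follows them.

*Step 1: parameters.* Put
$$\theta=\frac1{16\sqrt N},\quad \xi=\theta^2+\mathrm i\theta,\quad H=\frac\kappa2,\quad R=\frac\theta{40},\quad b=\beta\theta\min\{1,(\kappa/\lambda)^{1/3}\},$$
$$a=\frac{b^2}H,\qquad \alpha=\lambda a,\qquad m=\frac{\xi(1-\alpha\xi)}\lambda,\qquad \nu=\frac1{\lambda H}.$$
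Then $2b\le R$. From $\lambda\theta\le1/16$ and $H\ge1/2$ we get $\alpha\le b\le1/1280$. The inequality $r_-(\lambda)\le r_+(\lambda)$ implies $(\lambda\kappa)^2\ge\lambda^2\kappa\ge1/(8c_0)\ge4$, so $\nu\le1$. Also,
$$\operatorname{Re}m=\frac{\theta^2+\alpha(\theta^2-\theta^4)}\lambda\ge\frac{\theta^2}\lambda,\qquad \frac\theta{2\lambda}\le|m|\le\frac{2\theta}\lambda\le H. \tag{10}$$

*Step 2: the planar coordinates.* For $0\le k\le N$, define
$$p_k=\tfrac12(1+\xi)^{-k},\qquad w_k=(1-\alpha\xi)p_k.$$
By (9),
$$\tfrac14\le|p_k|\le\tfrac12,\qquad \tfrac15\le|w_k|\le\tfrac35,\qquad |w_k-p_k|\le\alpha\theta<b. \tag{11}$$

The points $p_k$ are well separated. Indeed, $\psi=\arg(1+\xi)$ satisfies $0<\psi\le\theta$ and $\sin\psi\ge\theta/2$. If $1\le j\le1/\theta$, then $\operatorname{Im}(1+\xi)^j\ge\sin(j\psi)\ge\theta/2$. If $j>1/\theta$, then $|1+\xi|^j-1\ge j\theta^2>\theta$. Hence
$$|p_{k-j}-p_k|=|p_k|\,|(1+\xi)^j-1|\ge\theta/8>4R\qquad(1\le j\le k\le N). \tag{12}$$

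*Step 3: the stiff coordinate.* Put $f_k=mw_k+a(w_k-p_k)$. By (10) and (11),
$$|f_k|\le\big(\tfrac65+\alpha^2\big)\frac\theta\lambda\le\frac{2\theta}\lambda=r_-(\lambda)\le r.$$
We may thus set $h_k=\sqrt{r^2-|f_k|^2}$. Let $a'=a(1+\theta^2)$, and note that $a'\le H/10$. Define real numbers $z_N,\dots,z_0$ backward by
$$Hz_N=h_N,\qquad (H-a'\nu)z_k+a'(1+\nu)z_{k+1}=h_k. \tag{13}$$
If $|z_{k+1}|\le2r/H$, then $|z_k|\le1.4r/(0.9H)\le2r/H$. So $|z_k|\le2r/H$ for every $k$.

Next put $\zeta_k=\nu(z_{k-1}-z_k)$ for $1\le k\le N$, and define the tilts by $g_N=0$ and
$$g_k=\frac{z_{k+1}-\zeta_{k+1}}\lambda\cdot\frac{p_{k+1}-p_k}{|p_{k+1}-p_k|^2}\qquad(0\le k<N). \tag{14}$$
We have $|z_{k+1}-\zeta_{k+1}|\le6r/H$ and $|p_{k+1}-p_k|=|\xi||p_{k+1}|\ge\theta/4$. Using $r\le r_+(\lambda)$ and $1/N=256\theta^2$, we obtain
$$|g_k|\le\frac{48r}{\lambda\kappa\theta}\le\frac{48\cdot256\,c_0}\beta\,b\le\frac b{2C}. \tag{15}$$

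*Step 4: the instance.* On $\mathbb C\times\mathbb R$, let $x_0=(w_0,z_0)$ and
$$F(w,z):=\Big(mw+\sum_{k=0}^NU(w-p_k),\ \ Hz+\sum_{k=0}^NV_{g_k}(w-p_k)\Big).$$
By (12), terms with different indices have disjoint supports. None of the supports contains $w=0$, so $F(0)=0$. Since $|z_0|\le4r/\kappa\le4c_0$, we have $\|x_0\|\le1$. Lemma 4.3(c), (10), and (15) give
$$\|F'\|\le H+Ca+\frac b2\le\kappa,\qquad \|F''\|\le\frac{Cb}H+\frac12\le1$$
everywhere. This verifies (A.2)–(A.4).

For (A.1), we show that $\langle F'(w,z)d,d\rangle\ge0$ for every $d=(u,\tau)$. If $|w-p_k|\le2b$ for some $k$, then Lemma 4.3(a), (c) and (15) bound this form below by
$$a|u|^2-b|u||\tau|+H\tau^2,$$
which is nonnegative because $aH=b^2$. At all other points, every $V_{g_k}'$ vanishes. There Lemma 4.3(d) bounds the form below by $(\operatorname{Re}m-Cab/R)|u|^2+H\tau^2$, and
$$\frac{Cab}R=\frac{80Cb^3}{\kappa\theta}\le80C\beta^3\frac{\theta^2}\lambda\le\operatorname{Re}m. \tag{16}$$
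Hence $F$ is monotone.

*Step 5: the residuals.* On the open cylinder $|w-p_k|<b$, the map $F$ equals the affine map
$$A_k(w,z):=\big(mw+a(w-p_k),\ Hz+\langle g_k,w-p_k\rangle\big).$$
By (11), this cylinder contains $(w_k,z_k)$. For $k<N$ we have $w_k-p_k=\alpha(1+\xi)(p_{k+1}-p_k)$, so (14) gives
$$\langle g_k,w_k-p_k\rangle=a'(z_{k+1}-\zeta_{k+1})=a'\big[(1+\nu)z_{k+1}-\nu z_k\big].$$
By (13), $F(w_k,z_k)=(f_k,h_k)$ for $0\le k\le N$. This vector has norm $r$.

*Step 6: the iterates.* Suppose that $x_{k-1}=(w_{k-1},z_{k-1})$, where $1\le k\le N$. Then $\lambda_k=\varphi(r)=\lambda$. The linearization of $F$ at $x_{k-1}$ is $A_{k-1}$, so $y_k$ is the unique solution of $y+\lambda A_{k-1}(y)=x_{k-1}$. This solution is $(p_k,\zeta_k)$, because
$$p_k+\lambda mp_k+\alpha(p_k-p_{k-1})=(1+\xi)(1-\alpha\xi)p_k=w_{k-1}$$
and
$$\zeta_k+\lambda H\zeta_k+\lambda\langle g_{k-1},p_k-p_{k-1}\rangle=\zeta_k+(z_{k-1}-z_k)+(z_k-\zeta_k)=z_{k-1}.$$
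It follows that $F(y_k)=A_k(y_k)=(mp_k,H\zeta_k)$, and hence
$$x_k=(w_{k-1}-\lambda mp_k,\ z_{k-1}-\lambda H\zeta_k)=(w_k,z_k).$$
By induction, the method follows the prescribed points for $N$ iterations.

Finally, (9)–(11) show that, for $1\le k\le N$,
$$\|F(x_k)\|=r\ge r_-(\lambda),\qquad \|F(y_k)\|\ge|m||p_k|\ge\frac1{128\lambda\sqrt N},$$
$$\|\bar v_k\|\ge\frac{|w_0|-|w_k|}{k\lambda}=\frac{|w_k|(|1+\xi|^k-1)}{k\lambda}\ge\frac{\theta^2}{5\lambda}=\frac1{1280\lambda N}.$$
Thus $\varphi$ is $\lambda$-slow. ∎

## 5. Lower bounds for residual rules

We now show that every residual rule is defeated by one of the three families. Put $K:=8/c_0$ and $N_0:=K^{10}$. For $N\ge N_0$ and $\kappa\ge1$, both quantities in (2) are at least $K$.

**Theorem 5.1** (continuous rules). *Let $N\ge N_0$ and $\kappa\ge1$, and let $\varphi$ be a continuous residual rule. Assume that either $\kappa\le N$, or $\varphi(r)\le\sqrt{8/r}$ for all $r$. Then, on some instance of dimension at most three,*
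$$P_N=\Omega(\Gamma_{\rm c}N^{-1}),\qquad E_N=\Omega(\Gamma_{\rm c}N^{-3/2}),$$
*with absolute constants.*

*Proof.* It suffices to show that $\varphi$ is $\lambda$-slow for
$$\lambda:=\frac{K\sqrt N}{\Gamma_{\rm c}}=K\max\{N^{1/3}\kappa^{-1/3},\ N^{3/8}\kappa^{-1/2}\}.$$
We have $\lambda\le\sqrt N$, $\lambda\kappa\ge1$, and
$$\lambda^2r_+(\lambda)=c_0\min\Big\{\frac{\lambda^3\kappa}N,\ \frac{\lambda^{8/3}\kappa^{4/3}}N\Big\}\ge c_0K^{8/3}\ge8.$$
Hence $r^*:=8/\lambda^2$ satisfies $4r_-(\lambda)\le r^*\le r_+(\lambda)$. By continuity, one of three cases occurs on the interval $J=[r_-(\lambda),r^*]$.

If $\varphi$ takes the value $\lambda$ on $J$, apply Proposition 4.4. If $\varphi<\lambda$ throughout $J$, apply Lemma 4.1. If $\varphi>\lambda$ throughout $J$, then $\varphi(r^*)>\sqrt{8/r^*}$, so the hypothesis gives $\kappa\le N$. In this case $\lambda\ge K$ and $r^*\le1/2$, and Lemma 4.2 applies with $t=\lambda$. ∎

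**Theorem 5.2** (arbitrary rules). *Let $N\ge N_0$ and $1\le\kappa\le N$, and let $\varphi$ be any residual rule. Then, on some instance of dimension at most three,*
$$P_N=\Omega(\Gamma_{\rm a}N^{-1}),\qquad E_N=\Omega(\Gamma_{\rm a}N^{-3/2}),$$
*with absolute constants.*

*Proof.* Put
$$\ell:=\frac{K\sqrt N}{\Gamma_{\rm a}^2}=K\max\{N^{1/4}\kappa^{-1/2},\ N^{3/10}\kappa^{-4/5}\},\qquad t:=8(\ell\sqrt N)^{1/2}=\frac{8\sqrt{KN}}{\Gamma_{\rm a}}.$$
We show that $\varphi$ is $t$-slow. Since $\Gamma_{\rm a}\ge K\ge64$, we have $\ell\le t\le\sqrt N$. We also have $\ell\kappa\ge1$, and $\kappa\le N$ gives $\ell\sqrt N\ge1$. Moreover,
$$\ell\sqrt N\,r_+(\ell)=c_0\min\Big\{\frac{\ell^2\kappa}{\sqrt N},\ \frac{\ell^{5/3}\kappa^{4/3}}{\sqrt N}\Big\}\ge c_0K^{5/3}\ge8.$$
The interval $J=[r_-(\ell),4r_-(\ell)]$ therefore has left end $8/t^2$, and its right end is at most $\min\{1/2,r_+(\ell)\}$.

If $\varphi\le\ell$ on $J$, then $\varphi$ is $\ell$-slow by Lemma 4.1, and hence $t$-slow. Otherwise, choose $r\in J$ with $\lambda:=\varphi(r)>\ell$. If $\lambda\ge\sqrt{8/r}$, apply Lemma 4.2. In the remaining case, $\lambda<\sqrt{8/r}\le t\le\sqrt N$ and
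$$r_-(\lambda)\le r_-(\ell)\le r\le r_+(\ell)\le r_+(\lambda).$$
By Proposition 4.4, $\varphi$ is $\lambda$-slow, and hence $t$-slow. ∎

We now restore $L_1$ and $D$. Below, "worst-case" means the supremum over all instances satisfying (A.1)–(A.4).

**Corollary 5.3.** *For $N\ge N_0$, the following statements hold.*

(a) *If $N\le\kappa^4$, the worst-case values of $P_N$ and $E_N$ for the square-root rule are*
$$\Theta\Big(\frac{\kappa^{1/3}L_1D^2}{N^{5/6}}\Big)\quad\text{and}\quad\Theta\Big(\frac{\kappa^{1/3}L_1D^2}{N^{4/3}}\Big).$$
*If also $\kappa\le N$, no continuous residual rule improves either order.*

(b) *If $\kappa\le N\le\kappa^6$, the infima of these two worst-case values over all residual rules are*
$$\Theta\Big(\frac{\kappa^{1/4}L_1D^2}{N^{7/8}}\Big)\quad\text{and}\quad\Theta\Big(\frac{\kappa^{1/4}L_1D^2}{N^{11/8}}\Big).$$
*Rule (7), rescaled, attains both orders.*

*Proof.* The minimum defining $\Gamma_{\rm c}$ is attained by its first entry exactly when $N\le\kappa^4$. The same holds for $\Gamma_{\rm a}$ exactly when $N\le\kappa^6$. Statement (a) follows from Theorems 3.3 and 5.1, since the square-root rule satisfies $\varphi(r)\le\sqrt{8/r}$. Statement (b) follows from Theorems 3.4 and 5.2. ∎

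**Corollary 5.4.** *Let $\kappa\ge1$ and $\rho>0$, and suppose that $Q:=L_1D^2/\rho$ exceeds a suitable absolute constant. In the worst case, the number of iterations that the square-root rule needs to produce a point $x_k$ or $y_k$ with residual at most $\rho$ is*
$$\mathcal O(\kappa^{2/5}Q^{6/5})\qquad\text{and}\qquad\Omega\big(\min\{\kappa^{2/5}Q^{6/5},\ \kappa^{4/7}Q^{8/7}\}\big).$$
*The two bounds agree when $\kappa\ge Q^{1/3}$.*

*Proof.* Solve the pointwise bounds of Theorems 3.3 and 5.1 for $N$. The assumption on $Q$ ensures that the resulting values are at least $N_0$. ∎

By comparison, the bisection variant needs $\mathcal O(Q)$ iterations for every $\kappa$ [9, Proposition 7.4].

## 6. Concluding remarks

The lower bounds extend to two wider classes of rules. First, $\varphi$ may also depend on $\|F'(x_{k-1})\|$. Every normalized instance above has $\|F'\|\le\kappa$ everywhere. Appending a coordinate $u$, with component $\kappa u$ and initial value zero, makes $\|F'\|$ identically $\kappa$. Thus Theorem 5.1 covers both ends of the bracket in [9, equation (80)], as well as their geometric mean, which is the first trial of the bisection.

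Second, $\varphi$ may be evaluated at any number between the smallest and the largest of $\|F(x_0)\|,\dots,\|F(x_{k-1})\|$, such as a running mean. The residuals are constant in Lemma 4.2 and Proposition 4.4, and they stay in the relevant interval in Lemma 4.1.

We have not found the exact exponents for fixed $\kappa$ and $N\to\infty$. In that regime, the worst-case pointwise error of the square-root rule lies between the orders $N^{-7/8}$ and $N^{-5/6}$. That of the best residual rule lies between $N^{-9/10}$ and $N^{-7/8}$. On the side of the lower bounds, the gap comes entirely from inequality (16), which keeps $F$ monotone in regions that the method never visits. We do not know whether this cost can be avoided.
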